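# Relative Loss Bounds for Networks with Semialgebraic Transfer Functions and a Full-Rank Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider on-line regression against feedforward networks with hidden nodes and multidimensional outputs. The output layer is linear, is connected to all the hidden nodes, and has an unknown weight matrix of full column rank. The examples are bounded but otherwise arbitrary. In place of a matching loss we use a *matching comparison*, a skew-symmetric polynomial that prefers the correct value of a node to every other value. We prove that a continuous transfer function has a matching comparison if and only if it is semialgebraic. It need not be monotone, differentiable or Lipschitz. For any fixed finite set of such transfer functions and any fixed depth, a polynomial-time additive algorithm then has a relative loss bound that is polynomial in the number of outputs and in the norms of the examples, the weights and the pseudoinverse of the output matrix. On noise-free data its average loss falls polynomially in the number of trials. If the activations stay away from finitely many singular points, the bound is independent of the number of trials, and given sufficiently precise outputs a variant learns networks of any depth in polynomial time.

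**Keywords:** on-line prediction, relative loss bounds, hidden nodes, semialgebraic functions, sums of squares

## 1. Introduction

In on-line regression a learner receives an input $x_t\in\mathbf R^n$, makes a prediction $\hat y_t\in\mathbf R^k$, and is then told the desired output $y_t\in\mathbf R^k$. Its total loss on a sequence $S$ of $\ell$ such trials is $\sum_t\|\hat y_t-y_t\|^2$. A *relative loss bound* compares this with $\mathrm{Loss}(f,S)=\sum_t\|f(x_t)-y_t\|^2$ for every $f$ in a model class, without statistical assumptions on $S$.

Kivinen and Warmuth (2001) proved bounds of this kind for the models $\phi(Wx)$, where the transfer function $\phi$ is the gradient of a convex potential. They measured errors by the *matching loss* of $\phi$, which is convex in $W$ (Auer, Herbster, & Warmuth, 1995). The convexity is lost when a second unknown matrix is applied after $\phi$, so their theory does not reach hidden nodes.

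Our subject is what can replace the matching loss when there are hidden nodes, and for which transfer functions. We consider networks with $m$ hidden nodes, given by

$$z=Wx+Uh,\qquad h_i=\phi_i(z_i),\qquad f(x)=Vh+Ax. \tag{1}$$

The hidden nodes are divided into $L$ layers, and $U_{ij}=0$ unless node $j$ is in an earlier layer than node $i$. Biases can be supplied by a constant input component. We call the network *full-rank* if $V$ has rank $m$, which requires $k\ge m$. One example is $f(x)=V\phi(Wx)$ with $V$ injective. Another is a residual network whose hidden nodes write to linearly independent directions of the output.

If $V$ and $A$ were known, the hidden values could be read off from the examples and each node learned separately. Here all four matrices are unknown. We therefore need a way of judging predictions that can be used without knowing the basis in which the nodes act.

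We obtain one by comparing two candidate values of a node. A *matching comparison* for $\phi:\mathbf R\to\mathbf R$ is a polynomial $\kappa$ such that, for some integer $r\ge1$ and all real $z,h,h'$,

$$\kappa(z,h,h')=-\kappa(z,h',h),\qquad \kappa(z,\phi(z),h')\ge (h'-\phi(z))^{2r}. \tag{2}$$

Because $\kappa$ is a polynomial, composing it with the unknown matrices gives a linear function of known monomials, whose coefficients can be updated additively. Because it is skew-symmetric, any current guess at these coefficients defines a symmetric game of value zero. The learner can thus always make a prediction that its guess regards as no worse than any output. The inequality in (2) is univariate in $h'$, so it survives the semidefinite relaxation by which we solve the game.

Our first result determines exactly when this is possible: *a continuous function has a matching comparison if and only if it is semialgebraic*. This means that its graph is a finite Boolean combination of sets given by polynomial inequalities. The class includes all splines with finitely many pieces, such as the rectifier, hard tanh and hard swish. It also includes the sigmoids $z/(1+|z|)$ and $z/\sqrt{1+z^2}$, and functions such as $\sqrt{|z|}$.

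Our second result is a relative loss bound for the resulting *additive comparison* algorithm AC. Fix a finite set of continuous semialgebraic transfer functions. Let $B$ bound the norms of the examples, the network outputs, the weight matrices and the pseudoinverse $V^+$. Then for every full-rank network $f$,

$$\mathrm{Loss}(\mathrm{AC},S)\le (kB)^{C}\,\ell^{1-\alpha}\,(\mathrm{Loss}(f,S)+1)^{\alpha}. \tag{3}$$

Here $C$ depends only on the transfer functions, and $\alpha>0$ only on them and on $L$. We also give a bound independent of $\ell$, and a variant for arbitrary depth, when the activations avoid the finitely many singular points of the transfer functions. The variant needs outputs that are accurate to polynomially many bits. The algorithms run in polynomial time, with an exponent that depends on the transfer functions. They predict well but do not recover the weights.

The closest earlier results concern one hidden layer and a full-rank output matrix. Bakshi, Jayaram, and Woodruff (2019) recover the weights from Gaussian inputs, for transfer functions that vanish on the negative axis. Ge, Kuditipudi, Li, and Wang (2019) do so for rectifiers and nondegenerate symmetric inputs. For arbitrary inputs, efficient algorithms are known for a single monotone Lipschitz node (Kakade et al., 2011) and for rectifier networks whose hidden values are shown directly (Magen, Joshi, & Vardi, 2026). Kernel methods need no rank condition, but for a transfer function with a corner their cost is exponential in a power of the inverse accuracy (Goel et al., 2017; Goel & Klivans, 2019). Doron-Arad, Mehalel, and Mossel (2026) study noise-free on-line loss bounds by entropy arguments. We know of no earlier polynomial bound for the class considered here, even with $L=1$.

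Several ingredients come from elsewhere. Marx et al. (2021) and Henrion, Korda, and Lasserre (2023) represent nonsmooth functions as minimizers of polynomials, which corresponds to comparisons of the form $p(z,h')-p(z,h)$. Choosing an optimal strategy of a skew-symmetric comparison is the maximal lottery of Fishburn (1984). Our update and its norm bound follow Blackwell (1956), as does defensive forecasting (Vovk, Takemura, & Shafer, 2005; see also Farina & Perdomo, 2026). The relaxation is that of Lasserre (2001), in the language of Barak and Steurer (2014).

Section 2 gives examples and basic properties of matching comparisons. Section 3 describes the algorithm, and Section 4 states and proves the loss bounds. The existence theorem is proved in Appendix A.

## 2. Matching comparisons

We call $r$ in (2) the *order* of the comparison. Multiplying $\kappa$ by $(h'-h)^2$ raises the order by one, so finitely many comparisons can be given a common order. In the examples we write $d=h'-h$.

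*Example 1.* Let $F$ be a polynomial with $F''\ge2$, and let $\phi$ be the inverse of $F'$. Take $\kappa=F(h')-F(h)-zd$. At $h=\phi(z)$ this equals $F(h')-F(h)-F'(h)d\ge d^2$, which is the matching loss of the prediction $h$ for the outcome $h'$. For a polynomial link function, the matching loss therefore gives a comparison of order one.

*Example 2.* Let $\phi(z)=\max(z,0)$, and put

$$\kappa_1=d\,(2hh'-z(h+h')),\qquad \kappa_2=d\,(h+h'-z).$$

Checking the cases $h=0\ge z$ and $h=z\ge0$ shows that $\kappa_1=|z|d^2$ and $\kappa_2=d^2+|z|d$ at $h=\phi(z)$. There the skew-symmetric polynomial $(1+d^2)\kappa_1+d^2\kappa_2$ equals $d^4+|z|d^2(1+d+d^2)\ge d^4$. It is a comparison of order two.

The second example shows the main obstacle. The graph of the rectifier satisfies $h(h-z)=0$, but so do two wrong half-lines, and no polynomial equation that holds on the graph excludes them. A comparison has to select the right solution for every $z$, including the points where solutions meet. This can always be done.

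**Theorem 1.** *A continuous function $\phi:\mathbf R\to\mathbf R$ has a matching comparison if and only if it is semialgebraic.*

We will use the following form of the Łojasiewicz inequality (Bochnak, Coste, & Roy, 1998, Theorem 2.6.6 with Proposition 2.6.2).

**(Ł)** Let $g_1,g_2$ be continuous semialgebraic functions on a closed semialgebraic set $X\subseteq\mathbf R^p$, with $g_2=0$ wherever $g_1=0$. For every sufficiently large integer $j$ there is a polynomial $\omega(u)=a(1+\|u\|^2)^b$, $a>0$, such that $|g_2|^j\le\omega|g_1|$ on $X$.

Let $\phi$ be continuous and semialgebraic. Its graph has dimension one, so some nonzero polynomial $q(z,h)$ vanishes on it. Fix such a $q$ of least degree. Then $q$ is squarefree. It has no nonconstant factor depending on $z$ alone, since by continuity the cofactor would also vanish on the graph. Hence $q$ and $q_h=\partial q/\partial h$ are coprime and have finitely many common zeros.

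We call $z$ a *singular point* of $\phi$ if $q_h(z,\phi(z))=0$. The rectifier and $z/(1+|z|)$ have the single singular point $0$. Rational functions without real poles have none, and neither does the smooth rectifier $(z+\sqrt{z^2+4})/2$. By (Ł), there are $j$ and $\omega$ such that for all $0<\gamma\le1$,

$$|q_h(z,\phi(z))|\ge\gamma^j/\omega(z) \tag{4}$$

whenever $z$ is at distance at least $\gamma$ from every singular point.

Beyond the first layer, two candidate outputs also disagree about the activation of a node. We therefore extend $\kappa$ to

$$\chi(z,h,z',h')=q(z',h')^2-q(z,h)^2+(h'-h)^2\,\kappa\!\left(\tfrac{z+z'}2,h,h'\right). \tag{5}$$

This polynomial changes sign when $(z,h)$ and $(z',h')$ are exchanged. For $h=\phi(z)$, the polynomial $\chi(z,h,z+c,h+d)$ has no terms of degree less than two in $(c,d)$.

Comparisons will be represented by skew-symmetric matrices. The following identity, verified by expanding the last term, takes over the role of the three-point identity for Bregman divergences.

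**Proposition 2.** *If $K^{\mathrm T}=-K$, then for all vectors $v^*,v,\hat v$,*

$$v^{*\mathrm T}K\hat v=v^{\mathrm T}K\hat v+v^{*\mathrm T}Kv-(v-v^*)^{\mathrm T}K(\hat v-v^*).$$

## 3. The additive comparison algorithm

The algorithm has two integer parameters, a degree $D$ and a radius $B\ge2$. For $s=(1,x,y)$, let $v(x,y)=s^{\otimes D}$. This vector lists the monomials of degree at most $D$ in $x$ and $y$. The algorithm maintains a skew-symmetric matrix $\Theta$, and reads $v(x,y)^{\mathrm T}\Theta\,v(x,y')$ as the amount by which $y$ is a better output than $y'$.

We would like to predict with a distribution over $y'$ that no $y$ beats on average. To do this efficiently we relax the notion of distribution. Let $\mathcal P$ be the set of linear functionals $\mu$ on polynomials in $y'$ of degree at most $2D$ that satisfy

$$\mu[1]=1,\qquad \mu[p^2]\ge0\ \ (\deg p\le D),\qquad \mu[(B^2-\|y'\|^2)p^2]\ge0\ \ (\deg p<D). \tag{6}$$

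These functionals are called *pseudo-expectations*. Evaluation at any $y$ with $\|y\|\le B$ is one of them. We write $\|p\|_\mu=\mu[p^2]^{1/2}$ and $v(x,\mu)=\mu[v(x,y')]$. The algorithm is given in figure 1.

> Initialize $\Theta_1=0$. For $t=1,\dots,\ell$:
>
> - Receive $x_t$.
> - Find $\mu_t\in\mathcal P$ with $v(x_t,\nu)^{\mathrm T}\Theta_t\,v(x_t,\mu_t)\le1/t^2$ for all $\nu\in\mathcal P$.
> - Predict $\hat y_t=\mu_t[y']$, and receive $y_t$.
> - With $v_t=v(x_t,y_t)$ and $\hat v_t=v(x_t,\mu_t)$, set $\Theta_{t+1}=\Theta_t+G_t$, where $G_t=v_t\hat v_t^{\mathrm T}-\hat v_tv_t^{\mathrm T}$.

*Figure 1.* The additive comparison algorithm $\mathrm{AC}(D,B)$.

The algorithm has no learning rate. It is not told the architecture, and it depends on the transfer functions only through $D$. We record the standard properties of $\mathcal P$ that we need.

**Proposition 3.** *Let $\mu\in\mathcal P$.*

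1. *On polynomials of degree at most $D$, $\|\cdot\|_\mu$ is a seminorm and $|\mu[pp']|\le\|p\|_\mu\|p'\|_\mu$.*
2. *If $g$ is a nonnegative univariate polynomial of degree at most $2D$ and $d$ is affine in $y'$, then $\mu[g(d)]\ge0$.*
3. *If $\deg p<D$, then $\|(a_0+a\cdot y')p\|_\mu\le(|a_0|+B\|a\|)\|p\|_\mu$.*
4. *If $\|x\|,\|y\|\le B$ and $\rho^2=\mu[\|y'-y\|^2]$, then $\|\mu[y']-y\|\le\rho\le 2B$, $\|v(x,\mu)\|\le(2B)^D$, and $\|v(x,\mu)-v(x,y)\|\le D(2B)^{D-1}\rho$.*

**Proof:** Part 1 is the Cauchy–Schwarz inequality. Part 2 holds because a nonnegative univariate polynomial is a sum of squares. Part 3 follows from (6) and part 1, since $\|a\|^2\|y'\|^2-(a\cdot y')^2$ is a sum of squares of linear forms.

For part 4, note that $\|\mu[u]\|^2\le\mu[\|u\|^2]$ for any vector $u$ of polynomials of degree at most $D$. Also $\rho^2\le2\mu[\|y'\|^2]+2\|y\|^2\le4B^2$. This proves the first claim. Put $s'=(1,x,y')$. By (6), $\mu[\|s'\|^2g]\le4B^2\mu[g]$ for every sum of squares $g$ of degree at most $2D-2$. Apply this repeatedly to the squared norm of $s'^{\otimes D}$, and to that of each term in

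$$s'^{\otimes D}-s^{\otimes D}=\sum_{j=0}^{D-1}s'^{\otimes j}\otimes(s'-s)\otimes s^{\otimes(D-1-j)}.\qquad\square$$

In statements about running time, the examples are binary fractions.

**Proposition 4.** *For every skew-symmetric $\Theta$, every $x$ and every $\delta>0$, some $\mu\in\mathcal P$ satisfies $v(x,\nu)^{\mathrm T}\Theta\,v(x,\mu)\le\delta$ for all $\nu\in\mathcal P$. For fixed $D$ it can be found in time polynomial in $\log(1/\delta)$ and the bit lengths of $\Theta$, $x$ and $B$.*

**Proof:** Identify $\mu$ with its values on the nonconstant monomials. Then $\mathcal P$ is defined by two linear matrix inequalities, and by Proposition 3 each coordinate is at most $B^{2D}$ in absolute value. So $\mathcal P$ is convex and compact. Let $g(\mu)=\max_\nu v(x,\nu)^{\mathrm T}\Theta\,v(x,\mu)$. The payoff is bilinear and vanishes for $\mu=\nu$, so the minimax theorem gives $\min g\le0$.

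At the moments of the uniform distribution on $[-1/k,1/k]^k$, both defining matrices are rational and positive definite. Hence $\mathcal P$ contains a ball around this point whose radius has polynomial bit length. The ellipsoid method can therefore evaluate $g$, and minimize it, to any accuracy in polynomial time (Grötschel, Lovász, & Schrijver, 1988, Section 4.3). Moving the result slightly toward the center of the ball and rounding it to a binary grid makes it exactly feasible. □

The grid depends on $\Theta$ only through its norm, which grows at most linearly in $t$. Thus trial $t$ takes time polynomial in $n$, $k$, $\log B$, $\log t$ and the largest bit length of an example.

## 4. Relative loss bounds

Fix a finite set $\Phi$ of continuous semialgebraic functions that includes the zero function. By Theorem 1, its members have matching comparisons of a common order $r$. Let $D$ be the largest degree of the corresponding polynomials (5).

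A network (1) is *admissible* for a sequence $S$ if:

- its transfer functions are in $\Phi$, and $V$ has full column rank;
- $W,U,V,A$ and $V^+$ have spectral norm at most $B$;
- $\|f(x_t)\|\le B$ for all $t$.

For $0<\gamma\le1$, call a trial *$\gamma$-singular* if some activation $z_i$ of the network is at distance less than $\gamma$ from a singular point of $\phi_i$. Let $N_\gamma$ be the number of such trials.

**Theorem 5.** *There is a constant $C$, depending only on $\Phi$, with the following property. Let $S$ be any sequence of $\ell$ trials with $\|x_t\|,\|y_t\|\le B$. For every admissible network $f$ with $L$ layers, $\mathrm{AC}(D,B)$ satisfies*

$$\mathrm{Loss}(\mathrm{AC},S)\le(kB)^C\,\ell^{1-\alpha}\,(\mathrm{Loss}(f,S)+1)^\alpha,\qquad\alpha=(2r+2)^{-L}, \tag{7}$$

*and, for every $0<\gamma\le1$,*

$$\mathrm{Loss}(\mathrm{AC},S)\le(kB/\gamma)^{CL}\,(\mathrm{Loss}(f,S)+N_\gamma+1). \tag{8}$$

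Neither bound depends on $n$. Bound (7) allows the inputs to concentrate at the corners of the transfer functions. At fixed depth it gives average loss at most $\varepsilon$ after polynomially many trials, even if the outputs are corrupted adversarially with a sufficiently small inverse-polynomial mean square.

For transfer functions without singular points we may take $\gamma=1$ and $N_\gamma=0$. Then (8) is a multiple of $\mathrm{Loss}(f,S)$ plus a constant, like the first bound in Theorem 3 of Kivinen and Warmuth (2001). The multiplier is much larger than theirs, and we do not claim vanishing regret on arbitrary data.

When the outputs are precise, the exponential dependence on $L$ can be removed.

**Theorem 6.** *There is a constant $C$, depending only on $\Phi$, with the following property. Given $B$, $L\le k$ and rational $0<\gamma,\varepsilon\le1$, put $\delta=\varepsilon^2(\gamma/(kB))^{CL}$. There is a deterministic algorithm such that, for all $S$ and $f$ as in Theorem 5, the number of trials with $\|\hat y_t-y_t\|>\varepsilon$ is at most*

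$$J\cdot\big(1+N_\gamma+|\{t:\|y_t-f(x_t)\|>\delta\}|\big).$$

*Here $J$ is polynomial in $n$, $k$ and $\log(B/(\gamma\varepsilon))$. The time per trial is polynomial in these quantities and the bit lengths of the parameters and the current example.*

Since $\gamma$ enters $J$ only through its logarithm, the condition on the activations is mild. Suppose the biases are drawn independently and uniformly from intervals of length $\beta$, independently of the inputs. Conditioning on the earlier layers shows that $N_\gamma=0$ with probability $1-O(k\ell\gamma/\beta)$.

Under cryptographic assumptions, neither main hypothesis can simply be dropped. Without the rank condition, (7) would give a learning algorithm for DNF formulas, which two layers of rectifiers compute. This would break local pseudorandom generators (Daniely & Vardi, 2021).

Nor can "semialgebraic" be replaced by "smooth and increasing," the condition that suffices without hidden nodes. The function $\phi(z)=2z+\cos z$ has slope between 1 and 3, and $\phi(w\cdot x)-2w\cdot x=\cos(w\cdot x)$ is a full-rank network with one hidden node. Bound (7) would let us learn it from Gaussian inputs, with polynomially large $\|w\|$ and sufficiently small inverse-polynomial noise. By Song, Zadik, and Bruna (2021), this would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors.

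We turn to the proofs. Below, $M$ denotes a quantity between 1 and $(kB)^{O(1)}$, and $M_\gamma$ a quantity between 1 and $(kB/\gamma)^{O(1)}$. The implied constants depend only on $\Phi$. The values may change between occurrences, but do not depend on the trial, the node or the layer. For the matrices $\Theta$, $G$ and $K$ we use the Frobenius norm and inner product.

First we make $V$ square. Append to it an orthonormal basis of the orthogonal complement of its range. Let the new columns belong to first-layer nodes with the zero transfer function and no other connections. The zero function has no singular points, so $f$, $N_\gamma$ and the norm bounds are unchanged.

Now define linear functions of $s=(1,x,y)$ by

$$h(s)=V^{-1}(y-Ax),\qquad z(s)=Wx+Uh(s).$$

They have norm at most $M$, and at $s=(1,x,f(x))$ they give the true hidden values and activations. Let $\chi_i$ be the polynomial (5) for node $i$. Write

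$$v_t^*=v(x_t,f(x_t)),\qquad e_t=\|y_t-f(x_t)\|,\qquad\rho_t^2=\mu_t[\|y'-f(x_t)\|^2],$$

and put $E=\sum_te_t^2=\mathrm{Loss}(f,S)$ and $P=\sum_t\rho_t^2$. By Proposition 3,

$$\mathrm{Loss}(\mathrm{AC},S)\le2P+2E,\qquad P,E\le4B^2\ell. \tag{9}$$

**Lemma 7.** *For each node $i$ there is a skew-symmetric matrix $K_i$ with $\|K_i\|\le M$ such that, for $s=(1,x,y)$ and $s'=(1,x,y')$,*

$$v(x,y)^{\mathrm T}K_i\,v(x,y')=\chi_i\big(z_i(s),h_i(s),z_i(s'),h_i(s')\big).$$

*Moreover, $|v_t^{*\mathrm T}K_iv_t|\le Me_t^2$.*

**Proof:** Each monomial of $\chi_i$ is a product of at most $D$ linear forms in $s$ and at most $D$ in $s'$. Padding with the constant coordinate represents it by a rank-one matrix of norm at most $M$. Sum over the monomials and take the skew-symmetric part, which represents the same function because $\chi_i$ is skew-symmetric.

The number $v_t^{*\mathrm T}K_iv_t$ equals $\chi_i(z,h,z+c,h+d)$ with $h=\phi_i(z)$, $|z|,|h|\le M$ and $|c|,|d|\le Me_t$. This polynomial has no terms of degree less than two in $(c,d)$, and $e_t\le2B$. □

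The analysis centers on the quantities

$$\Delta_{t,i}=v_t^{*\mathrm T}K_i\hat v_t,$$

which say how strongly node $i$ prefers the network's output to the algorithm's pseudo-expectation. They may be negative. We first bound their sums from above.

**Lemma 8.** *For every node $i$, the algorithm AC satisfies $\sum_t\Delta_{t,i}\le M\sqrt{(E+1)(P+E+1)}$.*

**Proof:** Evaluation at $y_t$ belongs to $\mathcal P$, so $\langle\Theta_t,G_t\rangle=2v_t^{\mathrm T}\Theta_t\hat v_t\le2/t^2$. By Proposition 3, $\|v_t-v_t^*\|\le Me_t$ and $\|\hat v_t-v_t^*\|\le M\rho_t$. Hence $\|G_t\|\le2\|v_t\|\|\hat v_t-v_t\|\le M(e_t+\rho_t)$, and

$$\|\Theta_{\ell+1}\|^2\le\sum_t\left(4/t^2+\|G_t\|^2\right)\le M(P+E+1).$$

Apply Proposition 2 in each trial, and use Lemma 7:

$$\sum_t\Delta_{t,i}\le\tfrac12\langle K_i,\Theta_{\ell+1}\rangle+M\sum_t(e_t^2+e_t\rho_t)\le M\left(\sqrt{P+E+1}+E+\sqrt{EP}\right).$$

Each of the three terms in parentheses is at most $\sqrt{(E+1)(P+E+1)}$. □

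The lower bounds that follow hold for arbitrary $\mu_t\in\mathcal P$. In trial $t$, let $d=V^{-1}(y'-f(x_t))$ and $c=Ud$ be the errors in the hidden values and activations, regarded as affine functions of $y'$. Put $u_{t,i}=\|d_i\|_{\mu_t}$ and $w_{t,i}=\|c_i\|_{\mu_t}$. Both are at most $M$. If $l(i)$ is the layer of node $i$, then

$$w_{t,i}^2\le B^2\sum_{j:\,l(j)<l(i)}u_{t,j}^2,\qquad\rho_t^2\le B^2\sum_iu_{t,i}^2. \tag{10}$$

In each case the difference of the two sides is $\mu_t$ applied to a positive semidefinite quadratic form in $d$.

**Lemma 9.** *In every trial and for every node,*

$$u_{t,i}^{2r+2}\le\Delta_{t,i}+Mw_{t,i}. \tag{11}$$

*There is also a number $\lambda$ with $1/M_\gamma\le\lambda\le1$, the same for all trials and nodes, such that in every trial that is not $\gamma$-singular,*

$$\lambda u_{t,i}^2\le\Delta_{t,i}+M_\gamma w_{t,i}^2. \tag{12}$$

**Proof:** Drop the indices, and let $z$ and $h=\phi(z)$ be the true activation and value of the node. Since $q(z,h)=0$, we can write

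$$q(z+c,h+d)=d\,Q(d)+c\,R_1(c,d),$$
$$\kappa(z+c/2,h,h+d)=\kappa(z,h,h+d)+c\,R_2(c,d).$$

The polynomials $Q,R_1,R_2$ have coefficients bounded by $M$, and $Q(0)=q_h(z,h)$. Thus

$$\Delta=\mu[(dQ+cR_1)^2]+\mu[d^2\kappa(z,h,h+d)]+\mu[d\cdot cdR_2].$$

Repeated use of Proposition 3(3) gives $\|cR_1\|_\mu\le Mw$ and $\|cdR_2\|_\mu\le Mw$. We bound the first term by the identity $(a+b)^2=a^2/2-b^2+(a+2b)^2/2$, the second by (2) and Proposition 3(2), and the third by Cauchy–Schwarz. The result is

$$\Delta\ge\mu\!\left[d^2\left(\tfrac12Q(d)^2+d^{2r}\right)\right]-M(w^2+uw). \tag{13}$$

By convexity, $d^{2r+2}\ge u^{2r+2}+(r+1)u^{2r}(d^2-u^2)$ for all real $d$. Proposition 3(2) gives $\mu[d^{2r+2}]\ge u^{2r+2}$. Since $u,w\le M$, (11) follows.

Suppose now that the trial is not $\gamma$-singular. By (4), $|Q(0)|\ge\tau$ for a number $\tau=1/M_\gamma$. Also $|Q(d)-Q(0)|\le M|d|$ for $|d|\le1$. So every real $d$ satisfies $|Q(d)|\ge\tau/2$ or $|d|\ge\tau/(2M)$. It follows that $Q(d)^2/2+d^{2r}\ge2\lambda$ on the whole real line, for a $\lambda$ as in the statement. By Proposition 3(2), the first term of (13) is at least $2\lambda u^2$. Finally, $Muw\le\lambda u^2+M^2w^2/(4\lambda)$, which gives (12). □

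Next we pass from single nodes to the whole network.

**Lemma 10.** *(a) If $\eta\ge0$ and $\sum_t\Delta_{t,i}\le\ell\eta$ for all $i$, then $P\le M\ell\eta^{2\alpha}$.*

*(b) There are numbers $0<a_i\le M_\gamma^L$ such that $\rho_t^2\le\sum_ia_i\Delta_{t,i}$ in every trial that is not $\gamma$-singular.*

**Proof:** (a) By (9) we may assume $\eta\le1$. Put $\beta=1/(2r+2)$ and

$$\pi_l=\frac1\ell\sum_t\sum_{i:\,l(i)\le l}u_{t,i}^2,$$

so that $\pi_0=0$. Average (11) over the trials, and apply Jensen's inequality and (10). For every node with $l(i)\le l$ we get

$$\Big(\frac1\ell\sum_tu_{t,i}^2\Big)^{r+1}\le\eta+M\sqrt{\pi_{l-1}}.$$

Summing over the nodes gives $\pi_l\le M(\eta+\sqrt{\pi_{l-1}})^{2\beta}$. Fix this value of $M$. We claim that $\pi_l\le4M^2\eta^{2\beta^l}$. If this holds for $l-1$, then $\eta+\sqrt{\pi_{l-1}}\le3M\eta^{\beta^{l-1}}$, and hence $\pi_l\le3M^2\eta^{2\beta^l}$. The claim follows by induction, and $P\le B^2\ell\pi_L$ by (10).

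(b) By (10) and (12), there is a $\Lambda$ with $1\le\Lambda\le M_\gamma$ such that

$$\lambda u_{t,i}^2\le\Delta_{t,i}+\lambda\Lambda\sum_{j:\,l(j)<l(i)}u_{t,j}^2.$$

Multiply by $b_i=(2k\Lambda)^{L-l(i)}$ and sum over $i$. The coefficient of $u_{t,j}^2$ is $\lambda b_j$ on the left. On the right it is at most $\lambda\Lambda\cdot k\cdot b_j/(2k\Lambda)=\lambda b_j/2$. Since $b_j\ge1$, we obtain $(\lambda/2)\sum_ju_{t,j}^2\le\sum_ib_i\Delta_{t,i}$. By (10), we can take $a_i=2B^2b_i/\lambda$. □

**Proof of Theorem 5.** Write $X=P+E+1$. By (9), $X\le9B^2\ell$, so Lemma 8 lets us apply Lemma 10(a) with $\eta=M\sqrt{(E+1)/\ell}$. This gives $P\le M\ell^{1-\alpha}(E+1)^\alpha$. Also $E\le(4B^2\ell)^{1-\alpha}E^\alpha$. Now (7) follows from (9).

For (8), note that $\rho_t^2$ and $|\Delta_{t,i}|$ are at most $M$ in every trial. The inequality of Lemma 10(b) therefore fails by at most $M_\gamma^L$ in a $\gamma$-singular trial. Summing over all trials and using Lemma 8, we get

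$$P\le R\left(\sqrt{(E+1)X}+N_\gamma\right)$$

with $R=M_\gamma^L$. Since $R\sqrt{(E+1)X}\le X/2+R^2(E+1)/2$, it follows that $X\le(R^2+2)(E+1)+2RN_\gamma$. By (9), the loss of the algorithm is at most $2X$. □

**Proof of Theorem 6.** We replace the additive update by the ellipsoid method, as Maass and Turán (1994) did for threshold functions. We use it in the following form (Grötschel, Lovász, & Schrijver, 1988, Section 3.2). The method proposes points $\Theta$ of the unit ball, each with polynomially many bits, and after each proposal receives a vector $G$. Suppose that some ball of radius $\delta$ inside the unit ball consists of points $\Theta'$ with $\langle\Theta'-\Theta,G\rangle>0$ for all pairs $(\Theta,G)$ so far. Then the method can make a new proposal, and the number of pairs is less than a bound $J$ that is polynomial in the dimension and $\log(1/\delta)$.

Run the method in the space of skew-symmetric matrices. In each trial let $\Theta_t$ be the current proposal, and predict as in figure 1 with $\delta$ in place of $1/t^2$. If $\|\hat y_t-y_t\|>\varepsilon$, pass $G_t$ to the method. Restart when it has received $J$ vectors or cannot continue.

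Put $K^*=\sum_ia_iK_i$, with $a_i$ from Lemma 10(b), and choose $R=M_\gamma^L$ with $R\ge\|K^*\|$. Call a trial *good* if it is not $\gamma$-singular and $e_t\le\delta$. In a good trial with $\|\hat y_t-y_t\|>\varepsilon$ we have $\rho_t\ge\varepsilon-\delta\ge\varepsilon/2$, and so

$$v_t^{\mathrm T}K^*\hat v_t\ge\rho_t^2-RMe_t\ge\varepsilon^2/4-RM\delta.$$

If $C$ is large enough, every $\Theta'$ within distance $\delta$ of $K^*/(2R)$ then satisfies

$$v_t^{\mathrm T}\Theta'\hat v_t\ge\frac{\varepsilon^2}{8R}-M\delta>\delta\ge v_t^{\mathrm T}\Theta_t\hat v_t.$$

That is, $\langle\Theta'-\Theta_t,G_t\rangle>0$. Hence every run that ends in a restart contains a trial that is not good. Each run has at most $J$ trials with error above $\varepsilon$, which proves the bound. The running time follows from Proposition 4. □

We close with two variants of the additive algorithm. The first removes Gaussian noise of known covariance. Let $f$ be admissible, let $\|x_t\|\le B$, and suppose that $y_t=f(x_t)+\xi_t$. Here $\xi_t\sim N(0,\Sigma)$ is independent of $x_t$ and the past, and $\operatorname{tr}\Sigma\le B^2$. In the update, take

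$$v_t=\mathbb E_{\xi'}\,v(x_t,y_t+\mathrm i\xi'),$$

where $\xi'$ is an independent copy of the noise. This is a real polynomial in $(x_t,y_t)$. The distribution of $\xi_t+\mathrm i\xi'$ is invariant under multiplication by complex numbers of modulus one, so its nonconstant monomials have mean zero. Thus $v_t$ has conditional mean $v_t^*$, and $\mathbb E\|v_t\|^2\le M$.

Since $\hat v_t$ is chosen before $\xi_t$ is drawn, $\mathbb E\langle\Theta_t,G_t\rangle\le2/t^2$, and so $\mathbb E\|\Theta_{\ell+1}\|^2\le M\ell$. The matrix $\Theta^*=\sum_t(v_t^*\hat v_t^{\mathrm T}-\hat v_tv_t^{*\mathrm T})$ differs from $\Theta_{\ell+1}$ by a sum of martingale differences with second moments at most $M$. Hence also $\mathbb E\|\Theta^*\|^2\le M\ell$. Lemma 10(a) applies with $\eta=M\|\Theta^*\|/\ell$, and Jensen's inequality gives

$$\mathbb E\sum_t\|\hat y_t-f(x_t)\|^2\le(kB)^{O(1)}\,\ell^{1-\alpha}.$$

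The second variant concerns the logistic and softmax functions, which are not semialgebraic. Consider one hidden layer of either kind, under the same rank and norm conditions as in Theorem 5. Suppose in addition that $\|x_t\|\le1$ and that the rows of $W$ have norm at most $b$. Take $D=2$ and replace $v(x,y)$ by $\psi(x)\otimes v(x,y)$, where $\psi(x)=(2^{-j/2}x^{\otimes j})_{j\ge0}$. Since $\psi(x)\cdot\psi(x')=1/(1-x\cdot x'/2)$, the algorithm can be run from the stored examples in time polynomial also in $t$.

The function $e^{w\cdot x}$ is a linear form in $\psi(x)$ of norm at most $e^{\sqrt2\|w\|}$. Each hidden value is therefore a ratio $p_i(x)/q_i(x)$ of linear forms in $\psi(x)$ of norm $O(ke^{2b})$, with $q_i\ge e^{-b}$. For the appended nodes take $p_i=0$ and $q_i=1$. At the true hidden values, the skew-symmetric expression

$$q_i(x)(h_i'^2-h_i^2)-2p_i(x)(h_i'-h_i)$$

equals $q_i(x)(h_i'-h_i)^2$. With this in place of $\chi_i$, Lemmas 7 and 8 hold with $Me^{O(b)}$ in place of $M$, and $\Delta_{t,i}\ge e^{-b}u_{t,i}^2$. The proof of (8) then gives

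$$\mathrm{Loss}(\mathrm{AC},S)\le(kBe^b)^{O(1)}(\mathrm{Loss}(f,S)+1).$$

We do not know whether a bound like (7), polynomial in $b$, can be attained efficiently for these two functions. By Theorem 1 it cannot come from a matching comparison for the logistic function.

## Appendix A: Existence of matching comparisons

We prove Theorem 1. Suppose first that $\kappa$ satisfies (2). If $h\ne\phi(z)$, then $\kappa(z,h,\phi(z))<0$. So the graph of $\phi$ is

$$\{(z,h):\kappa(z,h,h')\ge0\text{ for all }h'\},$$

which is semialgebraic by the Tarski–Seidenberg theorem.

Conversely, let $\phi$ be continuous and semialgebraic, with graph $\Gamma$, and let $q$ be as in Section 2. The real algebraic set $Y=\{q=0\}$ has dimension one and contains $\Gamma$. We first separate $\Gamma$ from the other branches of $Y$.

**Lemma 11.** *There is a polynomial $\sigma(z,h)$ that, apart from finitely many points, is positive on $\Gamma$ and negative on $Y\setminus\Gamma$.*

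**Proof:** Call a subset of $Y$ *principal* if some polynomial is positive on it and negative on its complement in $Y$, with finitely many exceptions. Complements of principal sets are principal, and so are sets that differ from a principal set in finitely many points.

Every set $Y\cap\{p>0\}$ is principal. To see this, let $Y_1$ be the union of the one-dimensional irreducible components of $Y$ on which $p$ is not identically zero. Let $g$ be a polynomial whose real zero set is $Y_1$. On $Y_1$, the polynomial $p-g^2$ equals $p$ and has finitely many zeros. On every other one-dimensional component $p=0$, and $p-g^2$ is negative except at finitely many points.

By the Bröcker–Scheiderer theorem, a subset of a real algebraic set of dimension $e\ge1$ that is defined by finitely many simultaneous strict polynomial inequalities can be defined by $e$ such inequalities (Bochnak, Coste, & Roy, 1998, Section 6.5). Taking $e=1$ shows that the intersection of two principal sets is principal. The principal sets thus form a Boolean algebra containing all sets $Y\cap\{p>0\}$. This algebra contains every semialgebraic subset of $Y$, and in particular $\Gamma$. □

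Let $X=\{(z,h,h'):h=\phi(z)\}$, which is closed because $\phi$ is continuous. Call a polynomial *skew* if it changes sign when $h$ and $h'$ are exchanged. The next lemma lets one skew polynomial break the ties of another.

**Lemma 12.** *Let $a$ and $b$ be skew polynomials with $a\ge0$ on $X$ and $b\ge0$ on $X\cap\{a=0\}$. Then some skew polynomial is nonnegative on $X$ and vanishes there only at common zeros of $a$ and $b$.*

**Proof:** Put $b_\pm=\max(\pm b,0)$. On $X$, the function $b_-$ vanishes wherever $a$ does. By (Ł), $b_-^j\le\omega a$ on $X$ for some odd $j$ and some positive polynomial $\omega$ that is symmetric in $h$ and $h'$. The polynomial $b^j+2\omega a$ is skew, and on $X$ it is at least $b_+^j+\omega a\ge0$. Where it vanishes we have $a=0$ and $b_+=0$, and hence also $b=0$. □

We now remove the ties in stages. Start with

$$a_0=q(z,h')^2-q(z,h)^2.$$

It is skew and nonnegative on $X$, and it vanishes there exactly when $(z,h')\in Y$. Let $F$ be the finite set of $z$-coordinates of the exceptional points in Lemma 11, and put

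$$b_1=\big(\sigma(z,h)-\sigma(z,h')\big)\prod_{z_0\in F}(z-z_0)^2.$$

On $X\cap\{a_0=0\}$, this skew polynomial is zero if $h'=h$ or $z\in F$, and is positive otherwise. Lemma 12 gives a skew polynomial $a_1$ that is nonnegative on $X$ and vanishes there only if $h'=h$ or $z\in F$.

Next choose a univariate polynomial $p$ that agrees with $\phi$ on $F$, and put

$$b_2=(h'-p(z))^2-(h-p(z))^2.$$

At every zero of $a_1$ in $X$ we have $b_2=(h'-h)^2$. A second application of Lemma 12 gives a skew polynomial $a_2$ that is nonnegative on $X$ and vanishes there only if $h'=h$.

Finally, (Ł) gives $(h'-h)^{2r}\le\omega a_2$ on $X$, for some $r$ and some $\omega$ that is symmetric in $h$ and $h'$. Then $\kappa=\omega a_2$ satisfies (2). □
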